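\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Xb}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\avg}{avg}

\title{Every Contextual Bandit Algorithm Can Be Made\\ Optimistically Universal, at a Cost Just Above $\log T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contextual bandit algorithm is \emph{optimistically universal} if it is consistent for every time-invariant reward mechanism, under every context process for which this is possible. We determine how much regret this property costs when there are finitely many actions. Any algorithm can be converted, as a black box, into an optimistically universal one that keeps the original regret bounds, leading constants included, up to an additive term $\ln T\cdot\ln\cdots\ln T$. The logarithm may be iterated any fixed number of times. This is exactly optimal: no budget that fails to dominate one of these functions suffices, even when the rewards do not depend on the context. In particular, logarithmic regret is incompatible with optimistic universality, and so is regret $\ln T\log^*T$. When the contexts happen to be i.i.d., the same conversion costs only the iterated logarithm, so that even the Lai--Robbins constant is preserved. The conversion audits the given algorithm with a few experiments that are hidden from it.
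\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner repeatedly observes a context, such as the record of a patient, chooses an action, and sees the reward of that action alone. Its regret is the reward lost relative to the best policy. Most algorithms are built for a model of the rewards. Inside the model their regret grows slowly, and outside it their regret can be linear. With full feedback this risk is easy to insure against, since a second, assumption-free predictor can be evaluated on the same data. With bandit feedback, checking the model means playing actions that the model declares inferior. This paper determines the cost of that insurance.

\subsection{Optimistically universal learning}

A rule is \emph{universally consistent} under a context process if its regret is sublinear for every reward mechanism. Following Hanneke \cite{hanneke}, it is \emph{optimistically universal} if this holds under every process that admits a universally consistent rule. Blanchard \cite{blanchard} constructed such a rule for supervised learning. For contextual bandits, Yang and Zhu \cite{yang} proved consistency with i.i.d.\ contexts and continuous mean rewards. Blanchard, Hanneke and Jaillet \cite{bhj} removed both assumptions. For finitely many actions, they showed that the learnable processes form the same class $\Cc_2$ as in supervised learning, and gave an optimistically universal rule. They later proved that no such rule exists in general when the rewards change over time \cite{bhj2}.

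The rule of \cite{bhj} is expensive on easy problems. If contexts never repeat, it plays a uniformly random action at time $t$ with probability of order $t^{-1/4}$. Its regret is therefore at least of order $T^{3/4}$ on an ordinary two-armed bandit, where order $\ln T$ is attainable \cite{lai}. One is left to choose between the generality of universal learning and the rates of the rest of bandit theory.

\subsection{Misspecification and model selection}

Related tensions have been studied under structural assumptions. Ghosh, Chowdhury and Gopalan \cite{ghosh} test a linear model before trusting it. Foster et al.\ \cite{foster} adapt to an unknown misspecification level, with regret that is linear when this level is a positive constant. General methods for combining bandit algorithms \cite{corral} have an overhead polynomial in $T$, and optimal rates for two models cannot always be had together \cite{marinov,gur}. We ask for rates inside the model and consistency everywhere else. Without contexts, arbitrarily sparse forced exploration gives consistency; see Cowan and Katehakis \cite{cowan}. Under $\Cc_2$, however, the population of contexts may be renewed forever, so that past experiments say nothing about the present.

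\subsection{Summary of the present work}

Let $L_d$ be the logarithm iterated $d$ times. We show that any algorithm with regret bound $\rho(T)$ can be made optimistically universal with regret
\[
(1+o(1))\rho(T)+o\big(\ln T\cdot L_d(T)\big)
\]
on the same instances, for any fixed $d$. The conversion knows neither $\rho$ nor the model. Universality thus has no first-order cost in any model whose regret rate is, say, $\ln T\ln\ln T$ or more. On i.i.d.\ contexts the factor $\ln T$ disappears.

We also prove the exact converse. An overhead $O(b(T))$ is achievable if and only if $b(T)$ is at least of order $\ln T\cdot L_d(T)$ for some $d$. There is consequently no smallest achievable overhead, and $\ln T$ is just out of reach.

\subsection{Overview of techniques}

The starting point is the discovery in \cite{bhj} that a $\Cc_2$ process splits into early visits to contexts, on which a countable family of policies is dense, and visits to contexts with many duplicates. We use this split to \emph{measure} the regret of an algorithm. On early visits we compare its actions with a policy from the family. At a duplicated context we use later visits to judge an earlier action. A constant number of such \emph{audits} between times $n$ and $2n$ detects linear regret with constant probability. Randomly scheduled checks appear in \cite{bhj} and in non-stationary bandits \cite{auer,wei,zhang}, at a polynomial rate. Three further ideas bring their number down to the optimum.
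\begin{enumerate}
\item Audits escalate through a fixed number of stages, each exponentially larger than the last. A good algorithm rarely goes beyond the first.
\item Each conviction of the algorithm makes all later audits slightly more intense. This gives almost sure consistency, although the error probabilities of the smallest audits are not summable.
\item A vanishing random fraction of the rounds is erased from the algorithm's memory, and audits use only these rounds. The algorithm cannot react to being audited, and its guarantees continue to apply.
\end{enumerate}

The lower bound shows that the number of stages must stay bounded. Evidence about an individual context arrives only when that context returns, and under $\Cc_2$ the number of returns may grow arbitrarily slowly. We use repeated lists of contexts with an uncertain action, as in \cite{bhj2}, and the second-moment method for mixtures \cite{ingster}. Iterated logarithms are known to govern best-arm identification with few rounds of adaptivity \cite{rounds}. Here the limit on adaptivity is imposed by the contexts themselves.

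\subsection{Outline of the paper}

Section~\ref{sec:prelim} gives the definitions and main results, and Section~\ref{sec:base} develops the auditing procedure. Section~\ref{sec:general} proves the lower and upper bounds for arbitrary contexts. Section~\ref{sec:iid} treats i.i.d.\ contexts.

\section{Preliminaries and main results}\label{sec:prelim}

\subsection{Formal setup and problem formulation}

The context space $\Xc$ is separable and metrizable, with its Borel $\sigma$-algebra, and the action set $\Ac$ has $2\le K<\infty$ elements. An \emph{instance} consists of a process $\Xb=(X_t)_{t\ge1}$ on $\Xc$ and a \emph{reward mechanism} $r$, that is, a Markov kernel from $\Ac\times\Xc$ to $[0,1]$, with mean $\bar r(a,x)$. At time $t$ the learner sees $X_t$, selects $\hat a_t$ and receives $r_t$. As in \cite{bhj}, the contexts do not depend on the learner, and given $\Xb$ and the past, $r_t$ is drawn from the kernel at $(\hat a_t,X_t)$.

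A \emph{learning rule} specifies the law of $\hat a_t$ as a measurable function of $X_t$ and the past contexts, actions and rewards. A rule with internal randomness can be put in this form by conditioning. Fix a measurable optimal policy $\pi^*$ and write
\[
r^*(x)=\bar r(\pi^*(x),x),\qquad \Delta(a,x)=r^*(x)-\bar r(a,x),\qquad R_T=\sum_{t\le T}\Delta(\hat a_t,X_t).
\]

\begin{definition}[Universal consistency]
A rule is \emph{universally consistent} under $\Xb$ if $R_T=o(T)$ almost surely for every reward mechanism. It is \emph{optimistically universal} if it is universally consistent under every process under which some rule is.
\end{definition}

By Azuma's inequality and the Borel--Cantelli lemma, this agrees with the definition through realized rewards in \cite{bhj}. The guarantees that we preserve are of the two usual kinds.

\begin{definition}[Regret bound]\label{def:bound}
A nondecreasing function $\rho(T)=O(T/\ln^3T)$ is a \emph{regret bound} for a rule $g$ on $(\Xb,r)$ if one of the following holds.
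\begin{itemize}
\item[(a)] With rewards $r$, we have $\E R_T(g)\le\rho(T)$ for all $T$, against every randomized adversary who chooses each context after seeing the past interaction.
\item[(b)] $\Xb$ is i.i.d., and $\E R_T(g)\le\rho(T)$ on $(\Xb,r)$ for all $T$.
\end{itemize}
\end{definition}

The function $\rho$ may depend on the instance. We put $L(x)=\max(1,\ln x)$, $L_0(x)=x$ and $L_{d+1}=L\circ L_d$. The least $d$ with $L_d(T)=1$ is $\log^*T$.

\subsection{Learnable processes}

A process belongs to $\Cc_2$ if, for every sequence of disjoint measurable sets, the number of these sets visited by time $T$ is almost surely $o(T)$. Let $N_t=|\{s\le t:X_s=X_t\}|$. We use two results of Blanchard, Hanneke and Jaillet.

\begin{theorem}[{\cite[Theorem 4.2 and Proposition 3.2]{bhj}}]\label{thm:bhj}\leavevmode
\begin{enumerate}
\item A universally consistent rule exists under $\Xb$ if and only if $\Xb\in\Cc_2$, and there is an optimistically universal rule.
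\item If $\Xb\in\Cc_2$ and $M\ge1$, the set function
\[
\nu_M(B)=\E\Big[\limsup_{T\to\infty}\frac1T\sum_{t\le T}\1[N_t\le M,\ X_t\in B]\Big]
\]
satisfies $\nu_M(B_i)\to0$ for all measurable sets $B_i\downarrow\emptyset$.
\end{enumerate}
\end{theorem}

\subsection{Main results}

\begin{theorem}[Conversion]\label{thm:upper}
For every rule $g$ and every integer $d\ge1$ there is a rule $f$ with the following properties.
\begin{enumerate}
\item $f$ is optimistically universal.
\item If $\rho$ is a regret bound for $g$ on $(\Xb,r)$, whether or not $\Xb\in\Cc_2$, then
\[
\E R_T(f)\le(1+o(1))\rho(T)+o\big(\ln T\cdot L_d(T)\big).
\]
\item If moreover $\Xb$ is i.i.d., then $\E R_T(f)\le(1+o(1))\rho(T)+o(L_d(T))$.
\end{enumerate}
The $o(\cdot)$ terms depend only on $K$, $d$ and $\rho$.
\end{theorem}

For example, an optimistically universal rule can have regret $\tilde O(\sqrt T)$ on a linear model \cite{abbasi}, or the minimax rate on a H\"older class with a margin condition \cite{perchet}. It suffices to apply the theorem to the cited algorithms, with doubling horizons. Taking $g$ to be KL-UCB \cite{garivier} gives an optimistically universal rule that attains the Lai--Robbins constant whenever the contexts are i.i.d.\ and the rewards are Bernoulli and independent of the context. These statements are asymptotic, and we make no attempt to optimize constants.

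Call a reward mechanism \emph{plain} if the reward laws do not depend on the context, and some suboptimal action pays more than the optimal mean with positive probability. Any Bernoulli bandit with means in $(0,1)$, not all equal, is plain.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Xc$ be infinite and $r$ plain. Let $b:\mathbb N\to[1,\infty)$ be nondecreasing, with
\begin{equation}\label{eq:small}
\liminf_{T\to\infty}\frac{b(T)}{\ln T\cdot L_d(T)}=0\qquad\text{for every }d\ge1.
\end{equation}
There is a deterministic sequence $\Xb\in\Cc_2$ such that every rule that is universally consistent under $\Xb$ satisfies $\limsup_T\E R_T/b(T)=\infty$ on $(\Xb,r)$.
\end{theorem}

This applies to $b(T)$ of order $\ln T$ or $\ln T\log^*T$, and it holds for rules that know $\Xb$ in advance. Together, the two theorems characterize the cost of optimistic universality.

\begin{corollary}[Exact cost]
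Let $\Xc$ be infinite and $b:\mathbb N\to[1,\infty)$ nondecreasing. The following are equivalent.
\begin{enumerate}
\item $\liminf_T b(T)/(\ln T\cdot L_d(T))>0$ for some $d\ge1$.
\item For every rule $g$ there is an optimistically universal rule whose expected regret is at most $(1+o(1))\rho(T)+O(b(T))$ wherever $g$ has regret bound $\rho$.
\item For some plain mechanism, some optimistically universal rule has expected regret $O(b(T))$ under every deterministic sequence in $\Cc_2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives $1\Rightarrow2$ and Theorem~\ref{thm:lower} gives $3\Rightarrow1$. For $2\Rightarrow3$, let $g$ always play a best action of a fixed plain mechanism, so that $\rho=0$.
\end{proof}

\section{Base ingredients for the proofs and algorithms}\label{sec:base}

\emph{Period} $k$ consists of the rounds $2^k\le t<2^{k+1}$. When $k$ is clear we write $n=2^k$.

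\subsection{Dense families}

Let $\mathcal F$ be the algebra generated by a countable base of $\Xc$. Enumerate as $(\pi_j)$ the policies whose level sets lie in $\mathcal F$. Enumerate as $(h_j)$ the functions $\Xc\to[0,1]\cap\mathbb Q$ with finitely many values and level sets in $\mathcal F$. The next lemma is the approximation argument of \cite{hanneke,bhj}.

\begin{lemma}\label{lem:dense}
Let $\Xb\in\Cc_2$ and fix a reward mechanism. Almost surely, for all $M\ge1$ and $\epsilon>0$ there are $j,j'$ such that, for all large $k$,
\[
\sum_{t\text{ in period }k}\1[N_t\le M]\Big(\1[\pi_j(X_t)\ne\pi^*(X_t)]+|h_{j'}(X_t)-r^*(X_t)|\Big)\le\epsilon2^k.
\]
\end{lemma}

\begin{proof}
The measurable sets $B$ with $\inf_{F\in\mathcal F}\nu_M(B\triangle F)=0$ form an algebra, since $\nu_M$ is monotone and subadditive. They are closed under increasing unions by Theorem~\ref{thm:bhj}, so they include all Borel sets. Apply this to the level sets of $\pi^*$ and of a fine rational rounding of $r^*$. It follows that the limsup of the average of the summand over $t\le T$ has arbitrarily small expectation for suitable $j,j'$. Its infimum over $j,j'$ is thus zero almost surely. Take $T=2^{k+1}$.
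\end{proof}

\subsection{Trials}

Fix $d\ge1$. In period $k$, let $\ell$ be the largest power of two not exceeding $L_{d+1}(k)$, and set
\[
p=\frac1{k\ell},\qquad z_i=L_{d-i}(k)\quad(0\le i\le d).
\]
Thus $1\le z_0\le\dots\le z_d=k$ and $z_i\le e^{z_{i-1}}$. The \emph{checkpoints} $n,n+n/\ell,\dots,2n$ cut the period into $\ell$ \emph{segments}. A decision at checkpoint $c$ is made just before round $c$.

We use a \emph{policy test} for each pair of positive integers $(j,M)$, of \emph{width} $w=1$, and a \emph{repetition test} for each $m\ge1$, of width $w=Km+1$. Enumerate all tests by $q=1,2,\dots$ so that repetition test $m$ has index at least $m$. Period $k$ uses the tests $q\le\ell$, whose widths are at most $K\ell+1$.

A \emph{trial} supervises a copy of $g$, which has its own recorded history. It starts at a checkpoint $c_0$ and lasts until a \emph{conviction} or the end of the period. It also receives an integer $0\le J\le2k$, which will be the number of earlier convictions. Each trial uses fresh randomness.

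\paragraph{Hidden rounds.}
When a context first appears in the trial, draw independent \emph{colors} for this visit and for all its potential later visits. A color equals each $q\in\{1,\dots,\ell\}$ with probability $p$, and equals $0$ with probability $1-1/k$. At every round, draw a \emph{proposal} $\tilde a_t$ from $g$, given $X_t$ and the recorded history. If the round has color $0$, play $\tilde a_t$ and record $(X_t,\tilde a_t,r_t)$. Otherwise record nothing, and play $\tilde a_t$ unless an audit prescribes another action.

\paragraph{Groups.}
The \emph{groups} of policy test $(j,M)$ are the singletons $\{t\}$ with $t\ge c_0$ and $N_t\le M$. For repetition test $m$, cut the visits to each context, counted from $c_0$, into consecutive runs of $w$ visits. Every run $B$ except the first is a group, and $B^-$ denotes the preceding run. For either kind of test, at most $n/w$ groups begin in the period. Some of them may never be completed.

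A group of test $q$ is \emph{open} if its $w$ colors all equal $q$. This has probability $p^w$ and is known at the group's first round. Open groups are pairwise disjoint, even across tests.

\paragraph{Audits.}
An \emph{audit} of an open group $B$ compares two actions $a^+$ and $a^-$.
\begin{itemize}
\item For policy test $(j,M)$ and $B=\{t\}$, these are $a^+=\pi_j(X_t)$ and $a^-=\tilde a_t$.
\item For repetition test $m$, play each action $m$ times in the first $Km$ rounds of $B$. Let $a^+$ be the first action with the best empirical mean, and let $a^-$ be the proposal made at a uniformly random round of $B^-$.
\end{itemize}
In the last round $t$ of $B$, draw a uniform sign $\sigma$, play $a^\sigma$, and return the score $Y_B=2\sigma r_t$.

\paragraph{Stages.}
The trial passes through stages $i=0,\dots,d$, and stage $0$ starts at $c_0$. Let
\[
s_i=60\ell^3(z_i+J).
\]
Stage $i$, started at checkpoint $c$, audits each open group that begins during the stage, independently with probability $s_iw/(np^w)$. At each later checkpoint $c'$ it computes
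\[
D_q(c,c')=\frac n{s_i}\sum_BY_B\qquad(q\le\ell),
\]
where the sum is over the audited groups of test $q$ whose $w$ rounds all lie in $[c,c')$. If $\max_qD_q(c,c')\ge3n/\ell$, the stage \emph{raises an alarm}. Its unfinished audits are then dropped, and the next stage starts at $c'$. An alarm in stage $d$ is a conviction.

Since $\ell\le L(k)$, we have $p^{-w}\le(k\ell)^{K\ell+1}=n^{o(1)}$. Hence the audit probabilities are at most one for large $k$. We fix $k_0=k_0(K,d)$ so that for $k\ge k_0$ this is the case, $\ell\ge16$, $(d+1)e^{-z_0}\le1/2$, and the estimates for large $k$ in the next proof hold. Constants $C$ depend only on $K$ and $d$.

\subsection{Guarantees for one trial}

Given the contexts and the mechanism, call period $k$ \emph{$\epsilon$-regular} if $\ell\ge11/\epsilon$ and the first $\ell$ tests include a repetition test $m$ and a policy test $(j,M)$ with
\[
\sqrt{K/m}\le\epsilon,\qquad M\ge\frac{4(Km+1)}\epsilon,\qquad
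\sum_{n\le t<2n}\1[N_t\le M,\ \pi_j(X_t)\ne\pi^*(X_t)]\le\epsilon n.
\]
Let $G$ be the sum of $\Delta(\tilde a_t,X_t)$ over the rounds of a trial, $H$ the same sum over its recorded rounds, and $Q$ the number of rounds used by audits. The regret incurred during the trial is at most $G+Q$.

\begin{lemma}\label{lem:trial}
Consider a trial in a period $k\ge k_0$. Conditionally on $\Xb$ and on everything preceding the trial:
\begin{enumerate}
\item $\E H=(1-1/k)\,\E G$.
\item $\Pb(\text{conviction})\le2e^{-k}+\ell\,\E G/n$.
\item $\E Q\le C\ell^5(z_0+J)+\E G/k$, and $\Pb(Q>2n/k)\le e^{-k}$.
\item If the period is $\epsilon$-regular, then $\Pb\big(G>4(d+1)\epsilon n\big)\le e^{-k}+e^{-J}\,\Pb(\text{conviction})$.
\end{enumerate}
Items 1--3 also hold if the trial is cut off at a fixed time.
\end{lemma}

\begin{proof}
The decisions made before round $t$ depend only on groups completed before $t$. So the color of $t$ is independent of the pair formed by $\tilde a_t$ and the event that the trial is still running. This gives item 1.

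For the other items, let the copy of $g$ run to the end of the period, with simulated rewards after a conviction. Let $\Gc$ be generated by all colors and by the proposals and recorded rewards of this run. Audits use only unrecorded rounds. We may therefore generate $\Gc$ first, and then generate the audits from fresh coins and rewards. For checkpoints $c_0\le c\le c'$, write $G(c,c')=\sum_{c\le t<c'}\Delta(\tilde a_t,X_t)$.

\emph{What the tests measure.}
For a completed group $B$, define the mean score that an audit of $B$ would have, given the proposals:
\[
y_{\{t\}}=\bar r(\pi_j(X_t),X_t)-\bar r(\tilde a_t,X_t),
\qquad
y_B=v_m(x)-\frac1w\sum_{t\in B^-}\bar r(\tilde a_t,x).
\]
The first formula is for a policy test. The second is for a repetition test at context $x$, where $v_m(x)=\E\,\bar r(a^+,x)$. Each of the $K$ empirical means has variance at most $1/(4m)$, so their largest error has expectation at most $\frac12\sqrt{K/m}$. Thus $r^*(x)-\sqrt{K/m}\le v_m(x)\le r^*(x)$.

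Let $V_q(c,c')=\sum_Bwy_B$, summed over \emph{all} groups of test $q$ that lie in $[c,c')$. The sets $B^-$ are disjoint and $\Delta\ge0$, so
\begin{equation}\label{eq:sound}
V_q(c,c')\le G(c_0,c').
\end{equation}
In an $\epsilon$-regular period we have, conversely,
\begin{equation}\label{eq:complete}
G(c,c')\le2\max_{q\le\ell}V_q(c,c')+3\epsilon n.
\end{equation}
Indeed, let $q_1$ and $q_2$ be the policy and repetition tests given by regularity. The rounds with $N_t\le M$ contribute at most $V_{q_1}(c,c')+\epsilon n$. The rounds lying in $B^-$ for some group $B\subset[c,c')$ of $q_2$ contribute at most $V_{q_2}(c,c')+\epsilon n$. Any remaining round is among the last $2(Km+1)$ visits before $c'$ to a context seen more than $M$ times. There are at most $2n/M$ such contexts, hence at most $\epsilon n$ such rounds.

\emph{Open groups are representative.}
Let $\Ec\in\Gc$ be the event that each test $q\le\ell$ has at most $2np^w/w$ open groups beginning in the period, and that for all checkpoints $c_0\le c<c'$,
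\begin{equation}\label{eq:open}
\Big|\sum_{B\subset[c,c')}\big(p^{-w}\1[B\text{ open}]-1\big)wy_B\Big|\le\frac n\ell .
\end{equation}
Fix $q$ and expose the run in time order. Reveal all colors of a group of test $q$ just after the proposal at its first round. At that moment $y_B$ is known and these colors are fresh. The sum in \eqref{eq:open} is therefore a martingale with at most $n$ increments, each bounded by $wp^{-w}=n^{o(1)}$. The number of open groups is binomial. The inequalities of Azuma and Chernoff give
\[
\Pb(\Ec^c)\le\exp(-n^{1-o(1)})\le e^{-k}.
\]
On $\Ec$, the open groups contain at most $2n\ell p=2n/k$ rounds. This proves the second half of item 3.

\emph{Stages are accurate.}
Condition on $\Gc$, with $\Ec$ holding, and on the stages before stage $i$, which starts at $c$. Imagine that this stage continues to the end of the period. Then $(s_i/n)D_q(c,c')$ is a sum of independent variables bounded by $2$, with total variance at most $8s_i$. By Bernstein's inequality, it is within $s_i/\ell$ of its mean except with probability
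\[
2e^{-s_i/(20\ell^2)}=2e^{-3\ell(z_i+J)}.
\]
By \eqref{eq:open}, the mean of $D_q(c,c')$ is within $n/\ell$ of $V_q(c,c')$. Call the stage \emph{accurate} if $|D_q-V_q|\le2n/\ell$ for every test and every checkpoint that it examines. A union bound over at most $\ell^2$ pairs shows that it is inaccurate with conditional probability at most $e^{-z_i-J}$.

\emph{Items 2 and 3.}
By \eqref{eq:sound}, an alarm at $c'$ in an accurate stage implies $G\ge G(c_0,c')\ge n/\ell$. Markov's inequality gives
\[
\Pb(\Ec,\ \text{stage $i$ raises an alarm})\le e^{-z_i-J}+\ell\,\E G/n .
\]
This argument is unaffected by cutting off the trial. Taking $i=d$ proves item 2.

On $\Ec$, once stage $i$ has started, its audits use at most $2s_i\ell(K\ell+1)\le C\ell^5(z_i+J)$ rounds in conditional expectation. Hence
\[
\E Q\le ne^{-k}+C\ell^5\Big(z_0+J+\sum_{i=1}^d(z_i+J)\big(e^{-z_{i-1}-J}+\ell\,\E G/n\big)\Big).
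\]
Now $(z_i+J)e^{-z_{i-1}-J}\le(1+J)e^{-J}\le1$ and $z_i+J\le3k$. Item 3 follows for large $k$.

\emph{Item 4.}
Suppose that every stage reached is accurate. At a checkpoint without an alarm, all $V_q$ are below $5n/\ell$. Apply \eqref{eq:complete} to each stage without its last segment, and bound that segment by $n/\ell$. This gives
\[
G\le(d+1)(11n/\ell+3\epsilon n)\le4(d+1)\epsilon n.
\]
Let $\Theta=\Ec\cap\{G(c_0,2n)>4(d+1)\epsilon n\}$, an event in $\Gc$. Given $\Theta$, some stage is inaccurate with probability at most $(d+1)e^{-z_0-J}\le e^{-J}/2$. Otherwise $G<G(c_0,2n)$, so the trial ends in a conviction. Therefore
\[
\Pb\big(G>4(d+1)\epsilon n\big)\le e^{-k}+\tfrac12e^{-J}\Pb(\Theta),
\qquad
\Pb(\text{conviction})\ge\tfrac12\Pb(\Theta).\qedhere
\]
\end{proof}

The last step is the reason for hiding the audits. Because $\Theta$ is determined before any audit is drawn, a bad run cannot escape conviction by improving once it is examined.

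\section{Arbitrary context processes}\label{sec:general}

We first prove that the budgets in \eqref{eq:small} are insufficient. We then define the learning rule and prove the first two parts of Theorem~\ref{thm:upper}.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu$ be the optimal mean. Let $a^\circ$ be a suboptimal action, with gap $\delta>0$, whose reward exceeds $\mu$ with probability $\theta\in(0,1)$. Put $\Gamma=1/\min(\theta,1-\theta)$.

\emph{The contexts.}
For $i=1,2,\dots$, write $M=2^i$. Choose an integer $\kappa=\kappa_i\ge\max(2i,2\kappa_{i-1})$, with $\kappa_0=0$, such that $u=L_{2M+2}(\kappa)$ exceeds $1$ and
\begin{equation}\label{eq:kappa}
b(4^\kappa)\le\kappa u,\qquad M^3y\,\Gamma^{4y}\le\exp(\exp y)\quad\text{for all }y\ge u.
\end{equation}
The second inequality holds for all large $\kappa$. For the first, \eqref{eq:small} provides arbitrarily large $T$ with $b(T)\le\frac14\ln T\cdot L_{2M+3}(T)$, and we take $\kappa=\lfloor\log_4T\rfloor$.

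\emph{Era} $i$ consists of the periods $\kappa\le k<2\kappa$. In each of them, take a list of $2^k/M$ contexts used nowhere else, and present this list $M$ times in a row. Call each presentation a \emph{pass}. Outside the eras, present one fixed context. The sequence has $o(T)$ distinct contexts by time $T$, so it belongs to $\Cc_2$.

Suppose that a rule is universally consistent under this sequence and has $\E R_T\le C_0b(T)$ for all $T$ with rewards $r$. Let $P_0$ be the law of its actions and rewards. Let $S_{k,j}$ count its plays of $a^\circ$ in the first $j$ passes of period $k$. Fix $i_0\ge3$ with $2^{i_0}\ge C_0/\delta$. In every era $i\ge i_0$,
\begin{equation}\label{eq:budget}
\frac1\kappa\sum_{k=\kappa}^{2\kappa-1}\E_0S_{k,M}\le Mu.
\end{equation}

\emph{The alternatives.}
To \emph{alter} a period, mark each of its contexts independently with probability $\theta$. At marked contexts, condition the reward law of $a^\circ$ on $(\mu,1]$. At the others, condition it on $[0,\mu]$. Each outcome of the marks defines a time-invariant mechanism.

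Averaged over the marks, the first play of $a^\circ$ at a context has its original law. Each further play has conditional density at most $\Gamma$ with respect to that law. Let $Z_{k,j}$ be the resulting likelihood ratio of the first $j$ passes of period $k$, given the earlier history, and let $Z_k=Z_{k,M}$. Under $P_0$ this is a martingale in $j$ that starts at one. There are at most $S_{k,j-1}$ repeated plays before pass $j$, and at most $S_{k,j-1}$ during it. Consequently
\begin{equation}\label{eq:lr}
Z_{k,j}\le\Gamma^{2S_{k,j-1}}.
\end{equation}

\emph{One period yields little evidence.}
Define $\beta_0=0$ and $\beta_j=M^3u\,\Gamma^{2\beta_{j-1}}$. By \eqref{eq:kappa} and induction, $\beta_j\le\exp^{(2j)}(u)$, where the superscript denotes iteration. One more application gives
\begin{equation}\label{eq:tower}
M^2\Gamma^{4\beta_M}\le\exp^{(2M+2)}(u)=\kappa.
\end{equation}
Let $F_k=\{S_{k,j}\le\beta_j\text{ for all }j\le M\}$. By \eqref{eq:lr} and \eqref{eq:tower}, $Z_k\le\sqrt\kappa/M$ on $F_k$. Split $F_k^c$ according to the first $j$ with $S_{k,j}>\beta_j$. The martingale property, \eqref{eq:lr} and Markov's inequality yield
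\[
\E_0[Z_k\1_{F_k^c}]\le\sum_{j=1}^M\Gamma^{2\beta_{j-1}}\frac{\E_0S_{k,M}}{\beta_j}=\frac{\E_0S_{k,M}}{M^2u}.
\]
By \eqref{eq:budget}, the average of this quantity over the era is at most $1/M$.

\emph{One altered period per era cannot be detected.}
If one uniformly chosen period of era $i$ is altered, the likelihood ratio through the end of the era is $\kappa^{-1}\sum_kZ_k$. Write $Z_k=Z_k\1_{F_k}+Z_k\1_{F_k^c}$, and center each part given the history before period $k$. The centered first parts are martingale differences bounded by $\sqrt\kappa/M$, so their average has $L^2$ norm at most $1/M$. The average of the centered second parts has $L^1$ norm at most $2/M$. Hence
\begin{equation}\label{eq:tv}
\E_0\Big|\frac1\kappa\sum_kZ_k-1\Big|\le\frac3M.
\end{equation}

Let $P^{(i)}$ be the law of the actions and rewards when one independent uniform period is altered in each of the eras $i,i+1,\dots$. The laws $P^{(i)}$ and $P^{(i+1)}$ have the same transition kernels after era $i$, because its contexts never return. By \eqref{eq:tv}, their total variation distance is at most $2^{1-i}$ for $i\ge i_0$. Also, $P^{(i)}$ agrees with $P_0$ before era $i$. So the distance between $P^{(i_0)}$ and $P_0$ is at most $\sum_{i\ge i_0}2^{1-i}\le1/2$ on every finite horizon, and hence on the infinite horizon.

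Under $P_0$, consistency implies that $a^\circ$ is played $o(T)$ times almost surely. The same event thus has probability at least $1/2$ under $P^{(i_0)}$. The altered period of era $i$ has at least $2^i$ contexts. Almost surely, for all large $i$, at least a fraction $\theta/2$ of them are marked. At marked contexts, $a^\circ$ beats every other action by a fixed positive amount. Therefore $\limsup_TR_T/T>0$ with probability at least $1/2$. By Fubini's theorem, this happens with positive probability for some fixed choice of periods and marks, which contradicts universal consistency.
\end{proof}

\subsection{The learning rule}

The rule $f$ keeps one \emph{main copy} of $g$ for all time. It also runs a \emph{fallback}, namely the optimistically universal rule of Theorem~\ref{thm:bhj} on $\Xc$ with an isolated point $\bot$ added. Whenever the fallback is not in control, it is given the context $\bot$ and reward $0$, and its action is ignored.

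One more component, needed only for part 3 of Theorem~\ref{thm:upper}, saves audits when nothing has changed. Write $\avg_I$ for an average over $t\in I$. A segment $I$ of period $k$ \emph{matches} an earlier period $I'$ if
\begin{align}
&\avg_Ir_t\ge\avg_{I'}r_t-1/\ell,\label{eq:c1}\\
&|\avg_Ih_j(X_t)-\avg_{I'}h_j(X_t)|\le1/\ell\quad\text{for all }j\le\ell,\label{eq:c2}\\
&W(I,I'):=\sum_x\big|\avg_I\1[X_t=x,N_t\ge2]-\avg_{I'}\1[X_t=x,N_t\ge2]\big|\le1/\ell.\label{eq:c3}
\end{align}

The rule stores at most one \emph{reference} period, and initially has none. Before period $k_0$, the main copy plays and records every round. In each period $k\ge k_0$, the rule carries out the following steps until the period ends. Every trial receives as $J$ the total number of convictions so far.
\begin{enumerate}
\item If the reference is period $k'$ and $k>2^{k'/2}$, discard it.
\item \emph{Free phase.} If there is a reference, the main copy plays and records every round. As soon as a completed segment fails to match the reference, \emph{interrupt} this phase and discard the reference.
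\item Run a trial of the main copy. If there was no free phase and this trial has no conviction, period $k$ becomes the reference.
\item After a conviction, pause the main copy and run a trial of a new copy of $g$, with empty history.
\item After a second conviction, give control to the fallback.
\end{enumerate}

\subsection{Universal consistency}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
Fix $\Xb\in\Cc_2$ and a reward mechanism. We treat the three kinds of rounds separately.

\emph{Fallback rounds.}
The contexts given to the fallback are obtained from $\Xb$ by replacing some terms by $\bot$, so they form a $\Cc_2$ process. No decision in steps 1--5 uses the fallback's actions or rewards, since a reference period contains no fallback rounds. We can thus generate this whole process first, and the fallback's interaction afterwards. By Theorem~\ref{thm:bhj}, its regret is $o(T)$ almost surely.

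\emph{Trials.}
Fix $\epsilon>0$ and condition on a realization of $\Xb$ that satisfies Lemma~\ref{lem:dense}. Choosing $m$, then $M$, then $j$ shows that all large periods are $\epsilon$-regular. Each conviction increases $J$ by one, so on every sample path
\[
\sum_{\text{trials}}e^{-J}\1[\text{conviction}]\le\sum_{J\ge0}e^{-J}<2.
\]
There are at most two trials per period. By items 3 and 4 of Lemma~\ref{lem:trial}, the expected number of trials with $G>4(d+1)\epsilon n$ or $Q>2n/k$ is finite. As $\epsilon$ was arbitrary, the regret in the trials of period $k$ is $o(2^k)$ almost surely.

\emph{Free phases.}
Fix $\epsilon>0$ and take $h=h_{j'}$ from Lemma~\ref{lem:dense} with $M=1$. Put $e_t=|r^*(X_t)-h(X_t)|\1[N_t=1]$. Let $k$ be large, and let a segment $I$ of its free phase match the reference $I'$. Writing $r^*=h+(r^*-h)$ and using \eqref{eq:c2} and \eqref{eq:c3}, we get
\[
\avg_Ir^*(X_t)\le\avg_{I'}r^*(X_t)+2/\ell+\avg_Ie_t+\avg_{I'}e_t.
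\]
The index of $I'$ is at least $2\log_2k$, so it tends to infinity. By Azuma's inequality and the Borel--Cantelli lemma, the averages of $r_t-\bar r(\hat a_t,X_t)$ over segments and periods tend to zero almost surely. Subtracting \eqref{eq:c1} therefore gives, uniformly in $I$,
\[
\avg_I\Delta(\hat a_t,X_t)\le\avg_{I'}\Delta(\hat a_t,X_t)+\avg_Ie_t+\avg_{I'}e_t+o(1).
\]
The first term on the right is $o(1)$, because $I'$ consists of a single trial. Sum over the matching segments, and allow $n/\ell$ for one segment that does not match. The regret in the free phase is at most $2\epsilon n+o(n)$.

Outside the fallback rounds, period $k$ thus has regret $o(2^k)$ almost surely. Summing over periods gives $R_T=o(T)$.
\end{proof}

\subsection{Preservation of regret bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
We first check that $\rho$ bounds the regret on the rounds recorded by a copy of $g$. In case (a) of Definition~\ref{def:bound}, an adversary who knows the instance can simulate all the other rounds. This includes the unrecorded proposals, which are drawn from $g$ with fresh randomness. In case (b), whether round $t$ is recorded is determined by the earlier checkpoint decisions and by its color. Given $\Xb$, the joint law of these variables and of the recorded history depends only on $X_1,\dots,X_{t-1}$. So the recorded contexts are i.i.d.\ with the original law. In both cases, the same reasoning applies to a new copy, conditionally on the past at its creation.

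Fix $T$ and ignore all later rounds. Let $H_k$ be the regret on the rounds recorded by the main copy in period $k$. At most $T$ rounds are recorded and regret is nonnegative, so $\sum_k\E H_k\le\rho(T)$. Let $J_k$ be the number of convictions before period $k$, and put
\[
U_k=\ell^5\,\E\big[(z_0+J_k)\1[\text{period $k$ has a trial}]\big].
\]
By Lemma~\ref{lem:trial}, the free phase and the first trial together have expected regret at most $(1+C/k)\E H_k+CU_k$. Moreover,
\begin{equation}\label{eq:conv}
\Pb(\text{the first trial of period $k$ ends in a conviction})\le2e^{-k}+2\ell\,\E H_k/n.
\end{equation}
Given the past at the start of a second trial, that trial has $\E G\le2\rho(n)$. The fallback costs at most $n$. By the lemma, their combined conditional expected regret is at most
\[
4\rho(n)+C\ell^5(z_0+J_k+1)+n\big(2e^{-k}+2\ell\rho(n)/n\big)\le C\ell^5(z_0+J_k)+6\ell\rho(n).
\]
The first term on the right contributes $CU_k$. We multiply the second by \eqref{eq:conv}, and note that $\ell^2\rho(n)/n=O(1/k)$ and $\sum_k\ell\rho(n)e^{-k}<\infty$. Altogether,
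\[
\E R_T\le\sum_{k\ge k_0}\big(1+O(1/k)\big)\E H_k+C\sum_kU_k+O(1).
\]
For any fixed $k_1$, the first sum is at most $O(2^{k_1})+(1+O(1/k_1))\rho(T)$. It is therefore at most $(1+o(1))\rho(T)+O(1)$.

Let $P_T$ count the periods with a trial up to time $T$, and let $J_\infty$ count all convictions in the infinite run. Throughout these periods, $\ell\le z_0\le CL_{d+1}(T)$. We obtain
\begin{equation}\label{eq:master}
\E R_T\le(1+o(1))\rho(T)+CL_{d+1}(T)^6\,\E[(1+J_\infty)P_T]+O(1).
\end{equation}
By \eqref{eq:conv} with $T=2n$, period $k$ has a conviction with probability $O(\ell/k^3)$. Hence $\E J_\infty<\infty$. Finally, $P_T\le1+\log_2T$, and every fixed power of $L_{d+1}(T)$ is $o(L_d(T))$.
\end{proof}

\section{Independent and identically distributed contexts}\label{sec:iid}

With i.i.d.\ contexts, almost all periods are spent in the free phase. The only delicate point is that the context distribution may have infinitely many atoms, which start to repeat at different times.

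\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 3]
By \eqref{eq:master}, it suffices to show that $\E[(1+J_\infty)P_T]=O(L_{d+1}(T)^2)$.

\emph{Exceptional periods.}
Let $I$ be a segment of period $k$, and let $I'$ be a period $k'<k$ with $k\le2^{k'/2}$. Put $n'=2^{k'}$, so that $n'\ge k^2$ and $|I|,|I'|\ge n'/\ell$. Consider the following statements.
\begin{itemize}
\item[(i)] The averages of $r_t+\Delta(\hat a_t,X_t)$ over $I$ and $I'$ are within $1/(3\ell)$ of $\E r^*(X_1)$.
\item[(ii)] For $j\le\ell$, the averages of $h_j(X_t)$ over $I$ and $I'$ are within $1/(2\ell)$ of $\E h_j(X_1)$.
\item[(iii)] $W(I,I')\le\E W(I,I')+1/(4\ell)$.
\end{itemize}
Each fails with probability at most $C\ell\exp(-n'/(C\ell^4))$. For (i) and (ii) this is Azuma's inequality. For (iii), changing $X_t$ changes at most four of the indicators in \eqref{eq:c3}, none of them at a time before $t$. So it changes $W$ by at most $4\ell/n'$ if $t<2n'$, and by at most $4\ell/n$ otherwise. The squares of these bounds sum to at most $64\ell^2/n'$, and McDiarmid's inequality applies.

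Call period $k\ge k_0$ \emph{exceptional} if one of these statements fails for some such $I$ and $I'$, or the period has a conviction, or the main copy records regret at least $n/(3\ell^2)$ in it. By a union bound, \eqref{eq:conv} and Markov's inequality, this has probability $O(\ell^2/k^3)$. The number $\Xi$ of exceptional periods satisfies $\Xi^2\le2\sum_kk\1[k\text{ exceptional}]$. Hence $\E\Xi^2<\infty$. Also $J_\infty\le2\Xi$.

\emph{Interruptions.}
In the free phase of a period that is not exceptional, \eqref{eq:c1} and \eqref{eq:c2} hold. An interruption then implies $\E W(I,I')>3/(4\ell)$, where $I$ and $I'$ are regarded as fixed intervals.

Almost surely only atoms are repeated. An atom of mass $\alpha$ always contributes at most $2\alpha$ to $\E W$, and there are two better bounds.
\begin{itemize}
\item If $\alpha\le1/(n\ell^2)$, a given round is a repeated visit to it with probability at most $2n\alpha^2$. It contributes at most $4\alpha/\ell^2$.
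\item If $\alpha\ge\ell^5/n'$, dropping the condition $N_t\ge2$ changes at most one indicator. A variance bound shows that it contributes at most $\ell/n'+2\sqrt{\alpha\ell/n'}\le4\alpha/\ell^2$.
\end{itemize}
Since $\ell\ge16$, an interruption implies that the atoms with
\begin{equation}\label{eq:atoms}
k'-5\log_2\ell<\log_2(1/\alpha)<k+2\log_2\ell
\end{equation}
have total mass at least $1/(4\ell)$.

Let $\ell_T$ be the value of $\ell$ at time $T$. Every interruption discards the reference, so the intervals $[k',k]$ of different interruptions are disjoint. Up to time $T$, each atom therefore satisfies \eqref{eq:atoms} for at most $7\log_2\ell_T+2$ interruptions. The atoms have total mass at most one, so there are at most $\Xi+C\ell_T^2$ interruptions.

\emph{Counting trials.}
A period with a trial has an interruption, has a conviction, or becomes a reference. Every reference but the last is discarded, either at an interruption or in step 1. In the second case the next reference has index above $2^{k'/2}$, and this can happen only $O(\log^*T)$ times. Thus
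\[
P_T\le C(\Xi+\ell_T^2+\log^*T).
\]
Both $\ell_T$ and $\log^*T$ are $O(L_{d+1}(T))$. Together with $J_\infty\le2\Xi$ and $\E\Xi^2<\infty$, this gives the required bound. None of the constants depends on the context distribution.
\end{proof}

\end{document}
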